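# Nonzero-sum Markov games under a probability criterion with unknown goals: a sharp threshold at 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the players of a nonstationary $N$-person Markov game under a probability criterion must know about the profit goals. The equilibria constructed by Guo and Wen use the goals of all players. For denumerable states, finite action sets and a target set that is reached almost surely under every policy, we prove that one profile, which uses no goal at all, is a $1/e$-equilibrium for all goals simultaneously. We then show that this constant cannot be improved uniformly in $N$. For each $N\ge2$ we construct finite games with $M$ reward levels in which every $\epsilon$-Nash equilibrium uses at least $(\epsilon_N-\epsilon)M$ different profiles. Here $\epsilon_2=1/3$, $\epsilon_3=4/11$, $\epsilon_4=18/49$, and $\epsilon_N\to1/e$ at a factorial rate. For $\epsilon\le\epsilon_N-3/N$, one added player needs $\log_2M-O(\log N)$ bits about the goals of the others, even if they know everything. Thus, over all numbers of players, $1/e$ is the best accuracy attainable with private goals, and no bounded amount of information improves it.

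**Keywords:** nonstationary stochastic game; probability criterion; private goals; $\epsilon$-Nash equilibrium; minimax regret; lower bound.

## 1. Introduction

The theory of stochastic games begins with Shapley [13], and its nonzero-sum branch is surveyed by Jaśkiewicz and Nowak [10]. Most of this theory concerns expected rewards. Under the probability criterion, each player instead has a profit goal and maximizes the probability of earning it before the state enters a target set.

For this criterion, Huang, Guo and Peng [8] treat zero-sum games, and Huang and Guo [7] prove the existence of Nash equilibria in stationary two-person nonzero-sum games. Guo and Wen [5] allow $N$ players and time-varying data. They obtain a Markov Nash equilibrium when the target set is reached almost surely, and give an algorithm for $\epsilon$-Nash equilibria when it is entered with probability bounded away from zero in each period. Recently, Wen et al. [14] obtained approximation schemes and error bounds for zero-sum stopping games.

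In [5], every decision may depend on the whole vector of remaining goals. A goal, however, is a preference of one player and cannot be read from the states and actions. Indeed, the numerical experiment in [5] reports each player's decision rule as a function of that player's own goal. It is therefore natural to ask how far the equilibria of [5] can be freed from their dependence on the goals.

Related questions have been studied for other models. Hyafil and Boutilier [9] and Schlag and Zapechelnyuk [12] prove the existence of equilibria in which players minimize their worst regret over unknown parameters; the size of that regret depends on the game. Hart and Mansour [6] study the communication needed to reach an equilibrium with private payoffs. For two players with arbitrary private payoff matrices in $[0,1]$ and no communication, Goldberg and Pastink [4] show that accuracy $3/4$ is attainable and that no accuracy below $0.501$ is. For a single seller facing an unknown valuation in $[0,1]$, Bergemann and Schlag [1] show that the minimax regret is $1/e$.

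To our knowledge, the information about goals needed for equilibrium under the probability criterion has not been determined. We prove three results.

1. If the target set is reached almost surely under every policy, then, for any number of players, there is a $1/e$-Nash equilibrium in which nobody uses any goal, including his own (Theorem 1).
2. For $N\ge2$ players and $\epsilon<\epsilon_N$, where $\epsilon_N\to1/e$ is explicit, the number of profiles needed to serve all goals admits no bound in terms of $N$ and $\epsilon$ (Theorem 2). For a single player, in contrast, $\lfloor1/\epsilon\rfloor$ suffice (Proposition 1).
3. For every $\epsilon<1/e$ and $N\ge4/(1/e-\epsilon)$, there are $(N+1)$-person games in which one player needs arbitrarily many bits about the goals of the others (Theorem 3 and Corollary 1).

The lower bounds hold in finite games that satisfy the stronger assumption of [5], and against all randomized history-dependent policies. The constant $1/e$ is sharp as a bound for all numbers of players. We do not determine the exact thresholds for a fixed $N\ge2$.

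The upper bound combines the pricing argument of [1] with a fixed point argument in the spirit of [5, 9, 12]. The main work is in the lower bounds. We construct a service queue in which the requests of the players create a hard pricing problem for one another, whatever policies they use.

Section 2 describes the model and measures the use of goals. Section 3 contains the preliminary estimates. Section 4 proves the upper bound, Section 5 proves the lower bounds, and Section 6 gives two examples.

## 2. The game model

Let $I=\{1,\dots,N\}$. As in [5], a game is given by
$$\{S_n,\ D,\ A_n^k(i),\ p_n(j\mid i,\mathbf a),\ r_n^k(i,\mathbf a)\}_{n\ge0},$$
where

- $S_n$ is the finite or denumerable state space at time $n$;
- $D\subseteq\bigcap_nS_n$ is the nonempty target set;
- $A_n^k(i)$ is the nonempty finite action set of Player $k$ in state $i$ at time $n$;
- $p_n(\cdot\mid i,\mathbf a)$ is the distribution of the next state under the action vector $\mathbf a$;
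- $r_n^k(i,\mathbf a)$ is the nonnegative rational reward of Player $k$, and $\mathbf r_n=(r_n^k)_{k\in I}$.

Actions are chosen simultaneously, and past states and actions are observed. Write $X_n$ and $Y_n$ for the state and the action vector at time $n$, and put
$$\tau_D=\inf\{n\ge0:X_n\in D\},\qquad W_n=\sum_{t<n}\mathbf r_t(X_t,Y_t),\qquad R^k=W^k_{\tau_D}.$$
The initial state belongs to every history, so different initial states can be treated separately. We fix an initial state $i_0\notin D$ and omit it from the notation.

**Definition 1.** A *plan* $\sigma^k$ of Player $k$ assigns to each history $(i_0,\mathbf a_0,\dots,i_n)$ a probability distribution on $A_n^k(i_n)$. It is *reward-Markov* if this distribution depends only on $(n,X_n,W_n)$. The set of plans is $\Sigma^k$, and the elements of $\Sigma=\prod_k\Sigma^k$ are called *profiles*. A *multipolicy* $\pi$ assigns a profile $\sigma_{\boldsymbol\lambda}$ to each goal vector $\boldsymbol\lambda\in\mathbb Q^N$.

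The remaining goal vector at time $n$ is $\boldsymbol\lambda-W_n$. Hence these multipolicies are exactly the randomized history-dependent multipolicies of [5], restricted to histories that can occur. For a goal $x$ and a profile $\sigma$, set
$$F^k(x,\sigma)=\mathbb P^\sigma(R^k\ge x),\qquad F_*^k(x,\sigma^{-k})=\sup_{\tilde\sigma^k\in\Sigma^k}F^k(x,[\sigma^{-k},\tilde\sigma^k]).$$

**Definition 2.** Let $\epsilon\ge0$. A profile $\sigma$ is an *$\epsilon$-equilibrium at $\boldsymbol\lambda$* if
$$F^k(\lambda^k,\sigma)\ge F_*^k(\lambda^k,\sigma^{-k})-\epsilon\qquad\forall\,k\in I.$$
A multipolicy is an *$\epsilon$-Nash equilibrium* if $\sigma_{\boldsymbol\lambda}$ is an $\epsilon$-equilibrium at $\boldsymbol\lambda$ for every $\boldsymbol\lambda$.

This is the notion used in [5]. In particular, a deviating player may always use full knowledge of the goals.

**Definition 3.** For a multipolicy $\pi$, let
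$$K(\pi)=\#\{\sigma_{\boldsymbol\lambda}:\boldsymbol\lambda\in\mathbb Q^N\},\qquad K_k(\pi)=\sup_{x\in\mathbb Q}\#\{\sigma^k_{\boldsymbol\lambda}:\lambda^k=x\}.$$
We call $\pi$ *goal-free* if $K(\pi)=1$. We say that $\pi$ has *private goals* if $K_k(\pi)=1$ for all $k$.

Suppose that Player $k$ knows his own goal and receives, before play, an $m$-bit message that is an arbitrary function of $\boldsymbol\lambda$. Then $K_k(\pi)\le2^m$. Markov policies that depend only on the time, the state and the player's own remaining goal have private goals.

Our aim is to find the values of $\epsilon$ for which these numbers can be kept bounded.

## 3. Preliminaries

The upper bounds use the following condition. It is implied by Assumption A of [5].

**Assumption A.** $\mathbb P^\sigma(\tau_D<\infty)=1$ for every $\sigma\in\Sigma$.

For $T\ge1$, define
$$F_T^k(x,\sigma)=\mathbb P^\sigma(W^k_{\tau_D\wedge T}\ge x),\qquad \theta_T=\sup_{\sigma\in\Sigma}\mathbb P^\sigma(\tau_D>T),$$
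and let $F^k_{T,*}(x,\sigma^{-k})$ be the supremum of $F_T^k$ over the plans of Player $k$. Each $\Sigma^k$ is a countable product of simplices, so it is compact and metrizable in the product topology.

**Lemma 1.** *Under Assumption A, the following assertions hold.*

*(a) $\theta_T\to0$, $|F^k-F_T^k|\le\theta_T$ and $|F_*^k-F^k_{T,*}|\le\theta_T$.*

*(b) For fixed $x$, the functions $F^k,F_T^k,F_*^k,F^k_{T,*}$ are continuous in the plans, and the suprema defining $F_*^k$ and $F^k_{T,*}$ are attained.*

*Proof.* There are countably many histories up to time $T$. The probability of each is a constant times a finite product of coordinates of $\sigma$, and these probabilities sum to one. By Scheffé's lemma, the probability of any event determined by time $T$ is continuous in $\sigma$.

In particular, the functions $\sigma\mapsto\mathbb P^\sigma(\tau_D>T)$ are continuous. They decrease to zero by Assumption A, so Dini's theorem gives $\theta_T\to0$. The events defining $F^k$ and $F_T^k$ coincide on $\{\tau_D\le T\}$, which gives the inequalities in (a).

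The function $F_T^k$ is continuous by the first paragraph, and $F^k$ is its uniform limit. Maximizing over the compact set $\Sigma^k$ preserves continuity. This proves (b). ∎

Let $f$ be any probability density on $[0,1]$, and define the continuous nondecreasing function
$$\psi(v)=\int_0^vu f(u)\,du,\qquad 0\le v\le1.\tag{1}$$
The choice $f(u)=u^{-1}\mathbb I_{[1/e,1]}(u)$ gives $\psi(v)=(v-1/e)^+$.

The next lemma is the pricing argument of [1], with a success probability in the role of the price.

**Lemma 2.** *Suppose that Assumption A holds. Fix $k$, $T$, $\sigma^{-k}$ and a probability distribution $\nu$ on a finite set $\Lambda\subset\mathbb Q$. Then*
$$\sup_{\sigma^k\in\Sigma^k}\sum_{x\in\Lambda}\nu(x)F_T^k(x,\sigma)\ \ge\ \sum_{x\in\Lambda}\nu(x)\,\psi\big(F^k_{T,*}(x,\sigma^{-k})\big).$$

*Proof.* Denote the left side by $\kappa$. Put $v(x)=F^k_{T,*}(x,\sigma^{-k})$ and $\Lambda_u=\{x\in\Lambda:v(x)\ge u\}$.

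If $\Lambda_u$ is nonempty, take a plan that is optimal for its largest element. This plan reaches every goal in $\Lambda_u$ with probability at least $u$. Hence $\kappa\ge u\,\nu(\Lambda_u)$ for every $u\in[0,1]$. Integrating against $f$ gives
$$\kappa\ge\int_0^1u f(u)\,\nu(\Lambda_u)\,du=\sum_{x\in\Lambda}\nu(x)\psi(v(x)).\qquad∎$$

For comparison with Section 5, we record that a single decision maker needs few plans at any accuracy.

**Proposition 1.** *If $N=1$, Assumption A holds and $0<\epsilon\le1$, then there is an $\epsilon$-Nash equilibrium with $K(\pi)\le\lfloor1/\epsilon\rfloor$.*

*Proof.* Fix $j\in\{1,\dots,\lfloor1/\epsilon\rfloor\}$. For the goals $x$ with $F_*^1(x)\ge j\epsilon$, the sets $\{\sigma:F^1(x,\sigma)\ge j\epsilon\}$ are nested. They are nonempty and compact by Lemma 1, so they have a common element $\sigma_j$. If there is no such goal, let $\sigma_j$ be arbitrary.

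At the goal $x$, use $\sigma_j$ with $j=\max\{1,\lfloor F_*^1(x)/\epsilon\rfloor\}$. The loss is less than $\epsilon$. ∎

## 4. The existence of a goal-free 1/e-Nash equilibrium

We use the Fan–Glicksberg theorem [2, 3]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

**Theorem 1.** *Under Assumption A, the following assertions hold for every $N\ge1$.*

*(a) For each $\psi$ of the form (1), there is a profile $\phi$ of reward-Markov plans such that*
$$F^k(x,\phi)\ge\psi\big(F_*^k(x,\phi^{-k})\big)\qquad\forall\,x\in\mathbb Q,\ k\in I.\tag{2}$$

*(b) There is a goal-free $1/e$-Nash equilibrium.*

*Proof.* (a) Let $\Phi$ be the set of all families
$$\phi=\{\phi_n^k(\cdot\mid i,w):k\in I,\ n\ge0,\ i\in S_n,\ w\in\mathbb Q^N\}$$
of distributions on the sets $A_n^k(i)$. It is a compact convex subset of a countable product of real lines. Each $\phi$ defines a profile of reward-Markov plans, which we also denote by $\phi$, and this profile depends continuously on $\phi$.

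*Step 1: a finite horizon and finitely many goals.* Fix $T$ and a nonempty finite set $\Lambda\subset\mathbb Q$. We give each player an adversary who chooses a distribution $\nu^k$ on $\Lambda$. Write $\nu=(\nu^k)_{k\in I}$.

Given $(\phi,\nu)$, define
$$V_n^k(i,w)=\sum_{x\in\Lambda}\nu^k(x)\,\mathbb I_{\{w^k\ge x\}}\qquad\text{if }n=T\text{ or }i\in D.$$
For $n<T$ and $i\notin D$, define by backward recursion
$$Q_n^k(i,w,a^k)=\sum_{\mathbf a^{-k}}\prod_{l\ne k}\phi_n^l(a^l\mid i,w)\sum_{j\in S_{n+1}}p_n(j\mid i,\mathbf a)\,V_{n+1}^k\big(j,w+\mathbf r_n(i,\mathbf a)\big),$$
$$V_n^k(i,w)=\max_{a^k\in A_n^k(i)}Q_n^k(i,w,a^k).$$
These quantities lie in $[0,1]$. By induction and dominated convergence, they are continuous in $(\phi,\nu)$. By Lemma 1, so is
$$\Delta^k(x,\phi):=\psi\big(F^k_{T,*}(x,\phi^{-k})\big)-F_T^k(x,\phi).$$

Let $\mathcal B(\phi,\nu)$ consist of all pairs $(\tilde\phi,\tilde\nu)$ such that, for each $k$:

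- $\tilde\phi_n^k(\cdot\mid i,w)$ is concentrated on the maximizers of $Q_n^k(i,w,\cdot)$ whenever $n<T$ and $i\notin D$;
- $\tilde\nu^k$ is concentrated on the maximizers of $\Delta^k(\cdot,\phi)$ in $\Lambda$.

The values of $\mathcal B$ are nonempty and convex. Its graph is closed by the continuity just established. Let $(\phi,\nu)$ be a fixed point.

Against $\phi^{-k}$, consider the process $V_n^k(X_n,W_n)$ stopped at $\tau_D\wedge T$. By the recursion, it is a supermartingale under every plan of Player $k$. By the first condition, it is a martingale under $\phi^k$. Its expected final value under a profile $\sigma$ is $\sum_x\nu^k(x)F_T^k(x,\sigma)$. Therefore $\phi^k$ maximizes this sum over all of $\Sigma^k$.

The second condition and Lemma 2 now give
$$\max_{x\in\Lambda}\Delta^k(x,\phi)=\sum_{x\in\Lambda}\nu^k(x)\Delta^k(x,\phi)\le0\qquad\forall\,k\in I.\tag{3}$$

*Step 2: passage to the limit.* Choose nonempty finite sets $\Lambda^{(T)}\uparrow\mathbb Q$, and let $\phi_{(T)}$ satisfy (3) for the horizon $T$ and the set $\Lambda^{(T)}$. Along a subsequence, $\phi_{(T)}$ converges to some $\phi\in\Phi$.

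Fix $x\in\mathbb Q$. For all large $T$, (3) and Lemma 1(a) yield
$$F^k(x,\phi_{(T)})+\theta_T\ge\psi\Big(\big(F_*^k(x,\phi_{(T)}^{-k})-\theta_T\big)^+\Big).$$
Letting $T\to\infty$ along the subsequence and using Lemma 1(b), we obtain (2).

(b) Apply (a) with $\psi(v)=(v-1/e)^+$, and put $\sigma_{\boldsymbol\lambda}=\phi$ for every $\boldsymbol\lambda$. ∎

**Remark 1.** For the given initial state, the plans in Theorem 1 use the same memory as the Markov policies of [5], with accumulated rewards in place of remaining goals. Other densities give other guarantees. For example, $f\equiv1$ gives one profile with $F^k\ge(F_*^k)^2/2$ for all players and goals.

## 5. Lower bounds

All games in this section have finite state and action spaces and end after finitely many periods. They also satisfy the condition under which the algorithm of [5] is given.

**Assumption B.** $\inf_{n,i,\mathbf a}p_n(D\mid i,\mathbf a)>0$.

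### 5.1. A service queue

For $N\ge2$, define $\epsilon_N$ by
$$\frac1{\epsilon_N}=\sum_{t=0}^{N-1}\frac1{t!}+\frac1{(N-1)(N-1)!}.\tag{4}$$
Put
$$\alpha_t=\frac{\epsilon_N}{t!}\quad(0\le t\le N-2),\qquad \alpha_{N-1}=\frac{\epsilon_N}{(N-1)!}+\frac{\epsilon_N}{(N-1)(N-1)!}.$$
These weights sum to one. Finally, let
$$u_j=\sum_{t=0}^{N-1}\alpha_t\binom{N-1-j}{t}\Big/\binom{N-1}{t}\qquad(0\le j\le N-1),\tag{5}$$
and $u_N=0$. Below, any term multiplied by a zero coefficient is read as zero.

**Lemma 3.** *The following assertions hold.*

*(a) $0<1/e-\epsilon_N<1/((N-1)N!)$.*

*(b) $u_0=1$, $u_{N-1}>0$, and $0<u_{j-1}-u_j\le1/(N-1)$ for $1\le j\le N-1$.*

*(c) If $g,b$ are nonnegative integers with $g+b=N$, then*
$$g\,u_{g-1}+b\,u_g-\sum_{j=g}^{N-1}u_j\ \ge\ N\epsilon_N.$$

*Proof.* (a) Comparison with a geometric series gives
$$\frac1{N!}<\sum_{t\ge N}\frac1{t!}<\frac1{(N-1)(N-1)!}.$$
Hence $0<1/\epsilon_N-e<1/((N-1)N!)$. Multiply by $\epsilon_N/e<1$.

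(b) We have $u_0=\sum_t\alpha_t=1$ and $u_{N-1}=\alpha_0>0$. By Pascal's rule,
$$u_{j-1}-u_j=\sum_{t=1}^{N-1}\alpha_t\binom{N-1-j}{t-1}\Big/\binom{N-1}{t}.$$
The term $t=1$ is positive. Since $\binom{N-1-j}{t-1}\le\binom{N-2}{t-1}$, the sum is at most
$$\frac1{N-1}\sum_{t=1}^{N-1}t\,\alpha_t=\frac{\epsilon_N}{N-1}\sum_{t=0}^{N-1}\frac1{t!}<\frac1{N-1}.$$

(c) Put $y_t=\binom bt\big/\binom Nt$ for $0\le t\le N$. We use the identities
$$g\binom bt+b\binom{b-1}t=(N-t)\binom bt,\qquad \sum_{j=g}^{N-1}\binom{N-1-j}{t}=\binom b{t+1},$$
$$\binom{N-1}t=\frac{N-t}N\binom Nt=\frac{t+1}N\binom N{t+1}.$$
After substituting (5), they show that the left side of (c) equals
$$N\sum_{t=0}^{N-1}\alpha_t\Big(y_t-\frac{y_{t+1}}{t+1}\Big).$$
The part with weights $\epsilon_N/t!$ telescopes, and $y_0=1$. The expression is therefore
$$N\epsilon_N\Big(1-\frac{y_N}{N!}+\frac{y_{N-1}-y_N/N}{(N-1)(N-1)!}\Big)=N\epsilon_N\Big(1+\frac{y_{N-1}-y_N}{(N-1)(N-1)!}\Big).$$
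If $b<N$, then $y_N=0$. If $b=N$, then $y_{N-1}=y_N=1$. In both cases $y_{N-1}\ge y_N$, which proves (c). ∎

Fix an integer $M\ge1$ and write $[M]=\{1,\dots,M\}$. For $c\in[M]^N$, define the rank of Player $k$ by
$$\rho_k(c)=\#\{l:c_l<c_k\}+\#\{l<k:c_l=c_k\}.$$
The ranks form a permutation of $0,\dots,N-1$. The game $\Gamma(N,M)$ has the following data.

- The states are $S_0=\{i_0,\partial\}$ and $S_n=[M]^N\cup\{\partial\}$ for $n\ge1$. The target set is $D=\{\partial\}$, and $\partial$ is absorbing with zero rewards.
- In state $i_0$, each Player $k$ chooses a *request* $c_k\in[M]$. All other action sets are singletons.
- At time $n\le N-1$, if the state is not $\partial$, the next state is the request vector $c$ with probability $u_{n+1}/u_n$, and $\partial$ otherwise. At later times it is $\partial$.
- At time $n$, if the state is not $\partial$, Player $k$ receives $c_k\,\mathbb I_{\{\rho_k(c)=n\}}$.

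Thus one request is served in each period, smallest first, until the system fails. Assumption B holds by Lemma 3(b).

Since $\mathbb P(\tau_D>n)=u_n$ for $0\le n\le N$, the probability that Player $k$ reaches a goal $s\in[M]$, given the requests $c$, is
$$J_k(c,s)=u_{\rho_k(c)}\,\mathbb I_{\{c_k\ge s\}}.$$
Let $z_s(c)=\#\{k:c_k=s\}$. The next inequality holds for every request vector. Summing deviation gains pointwise in this way is the device used in Roughgarden's smoothness arguments [11].

**Lemma 4.** *For every $c\in[M]^N$ and $s\in[M]$,*
$$\sum_{k=1}^N\Big[J_k\big([c_{-k},s],s\big)-J_k(c,s)\Big]\ \ge\ N\epsilon_N-z_s(c).$$

*Proof.* Let $g$ be the number of requests smaller than $s$, and put $b=N-g$. The other $b$ requests have ranks $g,\dots,N-1$. Hence
$$\sum_kJ_k(c,s)=\sum_{j=g}^{N-1}u_j.$$

Put $g_k=\#\{l\ne k:c_l<s\}$ and $d_k=\#\{l\ne k:c_l=s\}$. If Player $k$ changes his request to $s$, his rank lies between $g_k$ and $g_k+d_k\le N-1$. By Lemma 3(b),
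$$J_k([c_{-k},s],s)\ge u_{g_k}-\frac{d_k}{N-1}.$$

Now $g_k=g-1$ for $g$ of the players, and $g_k=g$ for the other $b$. Moreover, $\sum_kd_k=(N-1)z_s(c)$. Therefore
$$\sum_kJ_k([c_{-k},s],s)\ge g\,u_{g-1}+b\,u_g-z_s(c),$$
and Lemma 3(c) completes the proof. ∎

**Theorem 2.** *Let $N\ge2$, $M\ge1$ and $0\le\epsilon<\epsilon_N$. The following assertions hold in $\Gamma(N,M)$.*

*(a) If $\sigma$ is an $\epsilon$-equilibrium at $(s,\dots,s)$, where $s\in[M]$, then $\mathbb E^\sigma z_s\ge N(\epsilon_N-\epsilon)$.*

*(b) Every $\epsilon$-Nash equilibrium $\pi$ satisfies $K(\pi)\ge(\epsilon_N-\epsilon)M$.*

*Proof.* (a) No player gains more than $\epsilon$ by requesting $s$. Taking expectations in Lemma 4 gives $N\epsilon\ge N\epsilon_N-\mathbb E^\sigma z_s$.

(b) For every profile, $\sum_{s\in[M]}\mathbb E^\sigma z_s=N$. By (a), one profile is an $\epsilon$-equilibrium at no more than $1/(\epsilon_N-\epsilon)$ of the $M$ vectors $(s,\dots,s)$. An $\epsilon$-Nash equilibrium must serve all of them. ∎

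**Remark 2.** The order $M$ is exact for these goal vectors, because all players requesting $s$ is an exact equilibrium at $(s,\dots,s)$. The proof does not use independence of the requests, so the same bound holds for coarse correlated $\epsilon$-equilibria.

### 5.2. Private goals

In $\Gamma(N,M)$, a player who knows his own goal can simply request it. We now add an observer who cannot do well without knowing the goals of the others. His actions are subsets, as in the lower bounds of [4].

Let $M\ge10N^2$. The game $\Gamma'(N,M)$ is obtained from $\Gamma(N,M)$ by adding Player 0. At time 0, simultaneously with the requests, he chooses a set $L\subseteq[M]$ with $|L|=10N^2$. His reward at time 0 is
$$\mathbb I\{\text{every value requested by at least two players belongs to }L\},$$
and his later rewards are zero. His action affects neither the transitions nor the other rewards. In particular, Assumption B still holds.

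**Theorem 3.** *Let $N\ge9$, $M\ge10N^2$ and $0\le\epsilon\le\epsilon_N-3/N$. Every $\epsilon$-Nash equilibrium $\pi$ of $\Gamma'(N,M)$ satisfies*
$$K_0(\pi)\ge\frac{M}{80N^2}.$$
*No restriction is placed on the information of Players $1,\dots,N$.*

*Proof.* Fix $s\in[M]$. Let $\sigma$ be the profile that $\pi$ prescribes when Player 0 has goal $1$ and every other player has goal $s$. Write $q_k(x)$ for the probability that Player $k$ requests $x$, and put $m_x=\sum_{k=1}^Nq_k(x)$. Then $\sum_xm_x=N$. Theorem 2(a) applies to Players $1,\dots,N$ and gives $m_s\ge3$.

We first bound the optimal response of Player 0. Let $L^*$ consist of $10N^2$ values with the largest $m_x$. Every $x\notin L^*$ satisfies $m_x\le1/(10N)$. Since the requests are independent, the probability that some value outside $L^*$ is requested at least twice is at most
$$\sum_{x\notin L^*}\sum_{k<l}q_k(x)q_l(x)\le\frac12\sum_{x\notin L^*}m_x^2\le\frac1{20}.$$
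Thus
$$F_*^0(1,\sigma^{-0})\ge\frac{19}{20}.\tag{6}$$

Next we bound his actual payoff. He can succeed only if $s\in L$ or $z_s\le1$. By Markov's inequality and independence,
$$\mathbb P^\sigma(z_s\le1)\le2\,\mathbb E^\sigma2^{-z_s}=2\prod_{k=1}^N\Big(1-\frac{q_k(s)}2\Big)\le2e^{-m_s/2}\le2e^{-3/2}.$$
Hence
$$F^0(1,\sigma)\le\mathbb P^\sigma(s\in L)+2e^{-3/2}.\tag{7}$$

Since $\epsilon<1/e$, the equilibrium condition together with (6) and (7) gives
$$\mathbb P^\sigma(s\in L)\ge\frac{19}{20}-2e^{-3/2}-e^{-1}>\frac18.$$

The probability on the left depends only on the plan of Player 0. For any fixed plan, $\sum_{s\in[M]}\mathbb P(s\in L)=10N^2$. So one plan can be used for at most $80N^2$ values of $s$. The goal of Player 0 equals $1$ in all $M$ cases, and the bound on $K_0(\pi)$ follows. ∎

Thus Player 0 needs at least $\log_2M-\log_2(80N^2)$ bits, while $\lceil\log_2M\rceil$ bits would tell him $s$ exactly. Combining this with Theorem 1 gives the threshold.

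**Corollary 1.** *(a) If $\epsilon\ge1/e$, every game satisfying Assumption A has a goal-free $\epsilon$-Nash equilibrium.*

*(b) If $0\le\epsilon<1/e$ and $N\ge4/(1/e-\epsilon)$, then for every $m\ge0$ there is a finite $(N+1)$-person game satisfying Assumption B in which every $\epsilon$-Nash equilibrium has $K_0(\pi)>2^m$. In particular, this game has no $\epsilon$-Nash equilibrium with private goals.*

*Proof.* Part (a) is Theorem 1(b). For (b), note that $N\ge4e>9$. Lemma 3(a) gives
$$\epsilon_N-\frac3N>\frac1e-\frac4N\ge\epsilon.$$
Apply Theorem 3 with $M>80N^2\,2^m$. ∎

## 6. Examples

**Example 1** (An unreliable energy supply). Three customers order energy from a plant, which fills one order per period, smallest first. After the first delivery the plant fails with probability $5/11$. If it makes a second delivery, it then fails with probability $1/3$. Each customer wants to receive at least the amount given by his goal.

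This is $\Gamma(3,M)$, with $(u_0,u_1,u_2)=(1,6/11,4/11)$. Suppose that all goals equal $s$ and nobody orders exactly $s$. If $0$, $1$, $2$ or $3$ orders are below $s$, the gains from individually switching to $s$ sum to $12/11$, $13/11$, $12/11$ or $12/11$, respectively. So some customer gains at least $4/11$.

By Theorem 1, one profile serves all goals at accuracy $1/e\approx0.368$. By Theorem 2, at least $M/33$ profiles are needed at accuracy $1/3$. Table 1 shows how quickly the gap between the two theorems closes.

**Table 1.** The constants $\epsilon_N$ of (4).

| $N$ | 2 | 3 | 4 | 5 | 6 | $\infty$ |
|---|---|---|---|---|---|---|
| $\epsilon_N$ | $1/3$ | $4/11$ | $18/49$ | $32/87$ | $600/1631$ | $1/e$ |
| Decimal value | 0.33333 | 0.36364 | 0.36735 | 0.36782 | 0.36787 | 0.36788 |

**Example 2** (Two players with private goals). Theorem 3 needs at least ten players. A weaker obstruction already appears with two states, two players and two actions, which is the size of the numerical experiment in [5].

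Let $S_n=\{1,2\}$, $D=\{2\}$ and $i_0=1$. At time 0, Player 1 chooses $a\in\{0,1\}$ and Player 2 chooses $b\in\{0,1\}$. Set
$$r_0^1(1,a,b)=\mathbb I_{\{a=b\}},\qquad r_0^2(1,a,b)=1-b,\qquad p_0(1\mid1,a,b)=b/2.$$
In state 1 at time 1, Player 2 receives $2$. All other rewards are zero, and all other transitions lead to $D$. Assumption B holds.

Consider an $\epsilon$-Nash equilibrium with private goals. Let $y_j$ be the probability of $b=1$ at the goal vector $(1,j)$, for $j=1,2$. The probability $x$ of $a=1$ is the same at both vectors.

At $(1,1)$, Player 2 gains $y_1/2$ by switching to $b=0$. At $(1,2)$, he gains $(1-y_2)/2$ by switching to $b=1$. Hence $y_1\le2\epsilon$ and $y_2\ge1-2\epsilon$.

Player 1 gains $x(1-2y_1)$ by switching to $a=0$ at $(1,1)$, and $(1-x)(2y_2-1)$ by switching to $a=1$ at $(1,2)$. Adding the two equilibrium conditions gives
$$2\epsilon\ge x(1-2y_1)+(1-x)(2y_2-1)\ge1-4\epsilon.$$
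Thus $\epsilon\ge1/6$. In particular, for smaller $\epsilon$ the output of the algorithm in [5] cannot in general be written in terms of each player's own goal.

**Remark 3.** For two players, the threshold for a bounded number of profiles lies in $[1/3,1/e]$, and the best accuracy with private goals lies in $[1/6,1/e]$. We do not know their exact values, or whether either threshold equals $1/e$ for some finite number of players.
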